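\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Aop}{\mathcal A}
\newcommand{\Bop}{\mathcal B}
\newcommand{\Cop}{\mathcal C}
\newcommand{\Lop}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Large-Time Behavior of Periodic, Uniformly Parabolic
Hamilton--Jacobi--Bellman Integro-Differential Equations
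with Non-Lipschitz Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function $u$ of a stochastic recursive control problem with jumps as the horizon $t$ tends to infinity. The data are time-independent and periodic in $x\in\R^n$, the state coefficients are Lipschitz, the controlled diffusion is uniformly elliptic, and the L\'evy measure is arbitrary. The running cost is nondecreasing in the jump variable and only uniformly continuous, with modulus $\varpi$, in the Brownian and jump variables, so the strong maximum principle may fail. For running costs independent of the backward variable, we prove that $u(t,\cdot)-\bar ct$ converges uniformly for some constant $\bar c$ if $\liminf_{r\downarrow0}r^{-2/3}\varpi(r)=0$, and for every modulus if $n=1$. For $n\ge6$, this condition on $\varpi$ is also necessary for convergence to hold for all data. For every $n\ge4$, the critical H\"older exponent is $2/3$. The counterexamples are autonomous equations $\partial_tu=\Delta u+H(x,Du)$ with nonstationary time-periodic solutions, constructed from a product of two snowflake curves.
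\end{abstract}

\section{Introduction}\label{sec:intro}

The value of a time-homogeneous recursive control problem with jumps, regarded as a function of the horizon $t$ and the initial state $x$, solves a Hamilton--Jacobi--Bellman (HJB) integro-differential equation
\begin{equation}\label{eq:hjb}
\partial_tu=\sup_{v\in U}\Bigl\{\Aop^vu+\Bop^vu
+f\bigl(x,u,\sigma^\top(x,v)Du,\Cop^vu,v\bigr)\Bigr\}
\end{equation}
in $(0,\infty)\times\R^n$, with $u(0,\cdot)=h$. Here
\begin{align*}
\Aop^v\varphi(x)&=\tfrac12\tr\bigl(\sigma\sigma^\top(x,v)D^2\varphi(x)\bigr)+\ip{b(x,v)}{D\varphi(x)},\\
\Bop^v\varphi(x)&=\int_E\bigl(\varphi(x+\gamma(x,v,e))-\varphi(x)-\ip{D\varphi(x)}{\gamma(x,v,e)}\bigr)\lambda(\dd e),\\
\Cop^v\varphi(x)&=\int_E\bigl(\varphi(x+\gamma(x,v,e))-\varphi(x)\bigr)\ell(e)\lambda(\dd e).
\end{align*}
We take periodic data and a uniformly elliptic diffusion, and ask the following question. If the running cost $f(x,y,z,k,v)$ is not Lipschitz in $(z,k)$, does the value still settle down as the horizon grows, or can it oscillate forever in spite of the noise?

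The link between such equations and backward stochastic differential equations (BSDEs) with jumps is due to Barles, Buckdahn and Pardoux \cite{BBP} and, in the controlled case, to Li and Peng \cite{LP}. Non-Lipschitz running costs were treated in the Brownian setting by Pu and Zhang \cite{PZ} and by Zhuo, Dong and Pu \cite{ZDP}. Recently, Wu and Zhang \cite{WZ} proved existence and comparison for \eqref{eq:hjb} when $f$ is nondecreasing in $k$ and has an arbitrary modulus of continuity $\varpi$ in $(z,k)$. The behavior of $\varpi$ near the origin therefore plays no role in well-posedness on a finite horizon.

A separate line of work concerns the convergence of $u(t,\cdot)-\bar ct$, where $\bar c$ is the ergodic constant. For uniformly parabolic equations, the standard method is that of Barles and Souganidis \cite{BS}, which combines a gradient bound with the strong maximum principle. Barles, Chasseigne, Ciomaga and Imbert \cite{BCCI} extended it to integro-differential equations whose nonlinearities are locally Lipschitz in the gradient; theirs is the closest result to ours. Hu, Madec and Richou \cite{HMR} gave a BSDE proof of convergence, with an exponential rate, for generators that are Lipschitz in $z$. For degenerate diffusions, Cagnetti, Gomes, Mitake and Tran \cite{CGMT} and Ley and Nguyen \cite{LN} replace the strong maximum principle by convexity-type conditions. Without such conditions, waves may travel forever in the degenerate directions \cite[Example~3.11]{LN}.

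Neither approach applies to a general uniformly continuous running cost. No convexity is available, and the strong maximum principle fails for every H\"older exponent below one. In particular, stationary solutions need not be unique up to constants (Example~\ref{ex:smp}). It turns out that convergence nevertheless survives well beyond the strong maximum principle, although not for every modulus.

The first difficulty is to find a substitute for that principle. For a large-time limit $u^*$ of the value function, the quantity
\[
m(s)=\max_x\bigl(u^*(t+s,x)-u^*(t,x)\bigr)^+
\]
does not depend on $t$. We show that the bounded function $m$ is convex, and hence zero. If it were not convex, then for a suitable $s$ no point $x$ could realize this maximum up to an error $\delta$ for a time much longer than $\sqrt\delta$. On the other hand, if $\varpi(r)=r^\alpha$, the error is of order $r^{(2-\alpha)/(1-\alpha)}$ on a fixed fraction of a parabolic cylinder of radius $r$ and duration $r^2$. These facts are incompatible when $(2-\alpha)/(1-\alpha)>4$, that is, when $\alpha>2/3$. The second fact is a measure estimate of Krylov--Safonov type \cite{KS}. We prove it by the contact-set method of Cabr\'e \cite{Cabre} and Savin \cite{Savin}, in a form that allows any L\'evy measure.

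The second difficulty is to show that the exponent $2/3$ is not an artifact of the proof. The argument above suggests that in an oscillating solution the maximum points must travel along very rough curves. We construct a time-periodic subsolution and a time-periodic supersolution whose contact points move on a product of two snowflake curves. The construction uses Whitney's observation \cite{Whitney} that a function can vary along a rough curve of critical points, together with a splitting of a product modeled on Bony's paraproduct \cite{Bony}.

Our main results, under Assumption~\ref{ass}, are expressed through the condition
\begin{equation}\label{eq:cond}
\liminf_{r\downarrow0}\frac{\varpi(r)}{r^{2/3}}=0.
\end{equation}
Suppose that \eqref{eq:cond} holds or that $n=1$. Then $u(t,\cdot)-\bar ct$ converges uniformly when $f$ is independent of $y$, and every bounded value function converges when $f$ is nonincreasing in $y$ (Theorem~\ref{thm:conv}). Conversely, if $n\ge6$ and \eqref{eq:cond} fails, there is a bounded running cost $f(x,z)$ with modulus $\varpi$ whose value function is bounded and oscillates forever. If $n\ge4$, the same is true for $\varpi(r)=r^\alpha$ with any $\alpha<2/3$ (Theorem~\ref{thm:counter}). We do not determine the threshold for $n=2,3$, or the endpoint behavior for $n=4,5$.

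Section~\ref{sec:prelim} contains the assumptions and the estimates that are uniform in the horizon. In Section~\ref{sec:conv}, we prove the measure estimate and the convergence theorem. In Section~\ref{sec:counter}, we construct the time-periodic solutions.

\section{Preliminaries}\label{sec:prelim}

Let $U\subset\R^{d_v}$ be nonempty and compact, and let $\lambda$ be a measure on $E=\R^{d_e}\setminus\{0\}$ with $\int_E(1\wedge|e|^2)\lambda(\dd e)<\infty$. Let $\mathsf W$ be a $d$-dimensional Brownian motion and $\tilde\mu$ an independent compensated Poisson random measure with intensity $\lambda(\dd e)\dd s$. For a horizon $t$ and a predictable $U$-valued control $(v_s)$, consider
\begin{align*}
\dd X_s&=b(X_s,v_s)\dd s+\sigma(X_s,v_s)\dd\mathsf W_s+\int_E\gamma(X_{s-},v_s,e)\tilde\mu(\dd s,\dd e),\\
-\dd Y_s&=f\Bigl(X_s,Y_s,Z_s,\int_E\ell K_s\,\dd\lambda,v_s\Bigr)\dd s-\ip{Z_s}{\dd\mathsf W_s}-\int_EK_s(e)\tilde\mu(\dd s,\dd e),
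\end{align*}
with $X_0=x\in\R^n$ and $Y_t=h(X_t)$. The \emph{value function} $u(t,x)$ is the supremum of $Y_0$ over all controls.

A \emph{modulus} is a continuous nondecreasing function $\R_+\to\R_+$ that vanishes at $0$ and has at most linear growth. We write $\T=\R/\Z$.

\begin{assumption}\label{ass}
The data are measurable, independent of time and $\Z^n$-periodic in $x$. Moreover:
\begin{enumerate}[label=(A\arabic*)]
\item The functions $b,\sigma$ are Lipschitz in $(x,v)$, and $h$ is Lipschitz.
\item For some $L>0$, we have $|\gamma(x,v,e)|\le L(1\wedge|e|)$, $0\le\ell(e)\le L(1\wedge|e|)$, and
\[
|\gamma(x,v,e)-\gamma(x',v',e)|\le L(1\wedge|e|)(|x-x'|+|v-v'|).
\]
\item The function $f$ is continuous, nonincreasing with at most polynomial growth in $y$, and nondecreasing in $k$.
\item For some moduli $\varpi_0$ and $\varpi$,
\begin{align*}
|f(x,y,z,k,v)-f(x',y,z',k',v')|\le{}&\varpi_0(|x-x'|)+\varpi_0(|v-v'|)\\
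&+\varpi(|z-z'|)+\varpi(|k-k'|).
\end{align*}
\item For some $\nu>0$, we have $\sigma\sigma^\top\ge2\nu I$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force in Sections~\ref{sec:prelim} and~\ref{sec:conv}. The least $\varpi$ for which (A4) holds is subadditive, and passing to it preserves \eqref{eq:cond}. In these two sections we therefore assume that
\begin{equation}\label{eq:subadd}
\varpi(Cr)\le(C+1)\varpi(r),\qquad C,r\ge0.
\end{equation}
The letters $C$ and $c$ denote positive constants that may change from line to line. All sub- and supersolutions are continuous, periodic in $x$, and understood in the viscosity sense.

We use the following results from \cite[Theorems~3.2, 3.5, 4.8, 4.9 and~5.2]{WZ}, written with time reversed. Part (ii) ensures that the solutions obtained there for different horizons agree.

\begin{lemma}[Wu and Zhang]\label{lem:WZ}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
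\item The value function is a solution of \eqref{eq:hjb} with $u(0,\cdot)=h$.
\item If a subsolution lies below a supersolution at some time, it does so at all later times.
\item Locally uniform limits of solutions are solutions.
\end{enumerate}
\end{lemma}

By (A3), adding a nonnegative constant to a solution gives a supersolution. Hence, for any two solutions $u_1,u_2$,
\begin{equation}\label{eq:contr}
t\longmapsto\max_x\bigl(u_1(t,x)-u_2(t,x)\bigr)^+\quad\text{is nonincreasing.}
\end{equation}

We next record the form of the nonlocal Jensen--Ishii lemma that we need.

\begin{lemma}[Doubling of variables]\label{lem:double}
Let $u_1,u_2$ be bounded solutions on an open time interval, and let $\Phi$ be continuous. Suppose that $u_1(t,x)-u_2(t,y)-\Phi(t,x,y)$ has a global maximum at a point $(t,x,y)$ near which $\Phi$ is $C^2$, and that $u_1(t,x)\ge u_2(t,y)$. Put $p_1=D_x\Phi$ and $p_2=-D_y\Phi$ at this point. Then, for every $\eta>0$, there are $v\in U$ and symmetric matrices $X_1,X_2$ such that
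\begin{equation}\label{eq:matrix}
\begin{pmatrix}X_1&0\\0&-X_2\end{pmatrix}\le D^2_{x,y}\Phi+\eta I
\end{equation}
and
\begin{equation}\label{eq:double}
\begin{aligned}
\partial_t\Phi\le{}&\eta+\tfrac12\tr\bigl(\sigma_1\sigma_1^\top X_1-\sigma_2\sigma_2^\top X_2\bigr)+\ip{b_1}{p_1}-\ip{b_2}{p_2}\\
&+\int_E\bigl(\Theta-\ip{p_1}{\gamma_1}+\ip{p_2}{\gamma_2}\bigr)\dd\lambda+\varpi_0(|x-y|)\\
&+\varpi\bigl(|\sigma_1^\top p_1-\sigma_2^\top p_2|\bigr)+\varpi\Bigl(\Bigl(\int_E\Theta\,\ell\,\dd\lambda\Bigr)^+\Bigr).
\end{aligned}
\end{equation}
Here the subscripts $1$ and $2$ on $b,\sigma,\gamma$ denote evaluation at $(x,v)$ and $(y,v)$, and
\[
\Theta(e)=\Phi(t,x+\gamma_1(e),y+\gamma_2(e))-\Phi(t,x,y).
\]
\end{lemma}

\begin{proof}
Interpolating between $\Phi$ and a large constant with a cutoff function gives a $C^2$ function that agrees with $\Phi$ near $(t,x,y)$ and leaves the maximum global. Fix a small $\delta>0$ and apply the nonlocal Jensen--Ishii lemma of \cite{BI}, in the parabolic form \cite[Lemma~5.1]{WZ}. It gives numbers $a_1,a_2$ with $a_1-a_2=\partial_t\Phi$, and matrices satisfying \eqref{eq:matrix}, such that the subsolution inequality for $u_1$ holds with the jet $(a_1,p_1,X_1)$ and the supersolution inequality for $u_2$ holds with $(a_2,p_2,X_2)$.

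In these inequalities, the integrals over $\{|e|<\delta\}$ are evaluated on a local $C^2$ approximation of $\Phi$. They are therefore $O(\int_{|e|<\delta}|e|^2\dd\lambda)$, uniformly in $v$. The integrals over $\{|e|\ge\delta\}$ are evaluated on $u_1$ and $u_2$, and maximality gives
\[
[u_1(t,x+\gamma_1)-u_1(t,x)]-[u_2(t,y+\gamma_2)-u_2(t,y)]\le\Theta.
\]
Choose $v$ nearly optimal in the subsolution inequality and subtract the supersolution inequality for the same $v$. By (A3) and (A4), we obtain \eqref{eq:double} once $\delta$ is small enough.
\end{proof}

The following estimates are obtained by the classical method of Ishii and Lions \cite{IL}. They require nothing of $\varpi$ beyond linear growth.

\begin{proposition}[Estimates uniform in the horizon]\label{prop:unif}
The value function is Lipschitz in $x$, uniformly in $t\ge0$, and uniformly continuous on $[0,\infty)\times\R^n$. If $f$ is independent of $y$, there is a unique $\bar c\in\R$ such that $u(t,x)-\bar ct$ is bounded.
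\end{proposition}

\begin{proof}
Let $g(r)=1-\exp(-\beta r)$, with $\beta>0$ to be chosen, and let $\Lambda$ be so large that $h(x)-h(y)\le\Lambda g(|x-y|)$. For $T,\varepsilon>0$, put $\Phi=\Lambda g(|x-y|)+\varepsilon/(T-t)$. Suppose that $u(t,x)-u(t,y)-\Phi$ is positive somewhere in $[0,T)\times\R^{2n}$. By periodicity, it attains its maximum at a point with $t>0$ and $0<r:=|x-y|\le\sqrt n$. We apply Lemma~\ref{lem:double} there. With $\hat e=(x-y)/r$, we have $p_1=p_2=\Lambda g'(r)\hat e$ and
\[
D^2_{x,y}\Phi=\begin{pmatrix}S&-S\\-S&S\end{pmatrix},\qquad
S=\Lambda g''(r)\,\hat e\otimes\hat e+\frac{\Lambda g'(r)}r(I-\hat e\otimes\hat e).
\]

Write $\frac12\sigma\sigma^\top=\frac\nu2I+\varsigma^2$, with $\varsigma$ symmetric and positive. By (A5), $\varsigma$ is Lipschitz in $x$. Test \eqref{eq:matrix} on $(\hat e,-\hat e)$, on the pairs $(e_i,e_i)$ for an orthonormal basis $(e_i)$ of $\hat e^\perp$, and on the pairs of corresponding columns of $\varsigma(x,v)$ and $\varsigma(y,v)$. This gives
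\[
\tfrac12\tr\bigl(\sigma_1\sigma_1^\top X_1-\sigma_2\sigma_2^\top X_2\bigr)\le2\nu\Lambda g''(r)+C\Lambda g'(r)+C\eta.
\]
By concavity of $g$,
\[
\Theta\le\Lambda g'(r)\min\Bigl\{|\gamma_1-\gamma_2|,\ \ip{\hat e}{\gamma_1-\gamma_2}+\frac{|\gamma_1-\gamma_2|^2}{2r}\Bigr\}.
\]
Thus the remaining terms in \eqref{eq:double} are at most $\eta+C(1+\Lambda g'(r))$. Letting $\eta\downarrow0$, we get
\[
0\le\Lambda g'(r)(C_1-2\nu\beta)+C_1,
\]
with $C_1$ independent of $\beta,\Lambda,T,\varepsilon$. This is false if $\beta=C_1/\nu$ and $\Lambda g'(\sqrt n)>1$. With this choice, letting $\varepsilon\downarrow0$ gives $u(t,x)-u(t,y)\le\Lambda\beta|x-y|$ for all $t$. Uniform continuity follows because, by \eqref{eq:contr},
\[
\|u(t+s,\cdot)-u(t,\cdot)\|_\infty\le\|u(s,\cdot)-h\|_\infty.
\]

Let $f$ be independent of $y$. By comparison, $m_+(t)=\max(u(t,\cdot)-h)$ is subadditive and $m_-(t)=\min(u(t,\cdot)-h)$ is superadditive. The Lipschitz estimate shows that $m_+-m_-$ is bounded. By Fekete's lemma, $m_\pm(t)/t$ have a common limit $\bar c$, and $m_-(t)\le\bar ct\le m_+(t)$. Hence $u-\bar ct$ is bounded.
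\end{proof}

At this point the classical proof of convergence invokes the strong maximum principle, which is not available here.

\begin{example}\label{ex:smp}
Let $j\ge3$ be odd and
\[
H(x,p)=-2\pi j\cos(2\pi x_1)\,(1\wedge|p_1|)^{1-1/j}.
\]
Both $0$ and the periodic function $\int_0^{x_1}\sin^j(2\pi s)\,\dd s$ solve $\Delta u+H(x,Du)=0$. Their difference attains its maximum without being constant, although the H\"older exponent $1-1/j$ can be arbitrarily close to one.
\end{example}

\section{Convergence of the value function}\label{sec:conv}

In the next two lemmas, $u_1,u_2$ are bounded, uniformly continuous solutions on $\R\times\R^n$, and
\begin{equation}\label{eq:w}
w=m-(u_1-u_2)^+,\qquad m=\sup(u_1-u_2)^+.
\end{equation}
The constants in both lemmas depend only on the data. We first show that $w$ satisfies a local differential inequality wherever it is supported from below on the whole space.

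\begin{lemma}\label{lem:diff}
Let $\varphi$ be smooth, and suppose that $w-\varphi$ has a strict local minimum at $(t,x)$. Put $p=D\varphi(t,x)$ and $X=D^2\varphi(t,x)$. Suppose that, for some $M,N>0$, we have $X\ge-MI$, $|p|\le N$, and
\begin{equation}\label{eq:support}
w(t,x+\zeta)-w(t,x)\ge\max\bigl\{\ip p\zeta-M|\zeta|^2,\,-N|\zeta|\bigr\},\qquad\zeta\in\R^n.
\end{equation}
Then
\[
\partial_t\varphi(t,x)\ge\nu\tr(X+MI)-C\bigl(M+N+\varpi(N)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $\varphi(t,x)=w(t,x)$. If $u_1(t,x)\le u_2(t,x)$, then $w$ is maximal at $(t,x)$. In that case $\partial_t\varphi=0$ and $X\le0$, and the claim holds with $C=n\nu$. Assume now that $u_1(t,x)>u_2(t,x)$.

We first make the test function global. Choose $\varrho>0$ so small that $\varphi<w$ on the punctured closed ball of radius $\varrho$ about $(t,x)$, and that $\varphi$ satisfies \eqref{eq:support} with constants $(2M,2N)$ for $|\zeta|\le\varrho$. By mollification, choose a smooth $\hat w$ with $w-2\delta\le\hat w\le w-\delta$, where $2\delta=\min\{M\varrho^2/4,N\varrho/2\}$. Let $0\le\chi\le1$ be a smooth function supported in the ball and equal to $1$ on the concentric ball of radius $\varrho/2$. Set $\phi=\chi\varphi+(1-\chi)\hat w$. Then $\phi$ satisfies \eqref{eq:support} with constants $(2M,2N)$ for all $\zeta$. By (A2),
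\begin{equation}\label{eq:nonlocal}
\Bop^v\phi(t,x)\ge-CM,\qquad\Cop^v\phi(t,x)\ge-CN,\qquad v\in U.
\end{equation}
Moreover, $u_1-u_2+\phi\le m$ with equality only at $(t,x)$, and $u_1-u_2+\phi\le m-\delta$ outside the ball.

Let $\Phi_\varepsilon(t',x',y')=|x'-y'|^2/\varepsilon-\phi(t',x')$. For small $\varepsilon$, the function $u_1(t',x')-u_2(t',y')-\Phi_\varepsilon$ attains its maximum at a point $(t_\varepsilon,x_\varepsilon,y_\varepsilon)$. As $\varepsilon\downarrow0$, these points tend to $(t,x,x)$ and $|x_\varepsilon-y_\varepsilon|^2/\varepsilon\to0$. Apply Lemma~\ref{lem:double} with $\eta=\varepsilon$, and test \eqref{eq:matrix} on the pairs of corresponding columns of $\sigma_1,\sigma_2$. By (A1) and (A2), the quadratic part of $\Phi_\varepsilon$ contributes $O(|x_\varepsilon-y_\varepsilon|^2/\varepsilon)$ to each linear term of \eqref{eq:double} and to each argument of $\varpi$. Along a subsequence the controls converge to some $v\in U$, and we obtain at $(t,x)$
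\[
\partial_t\phi\ge\Aop^v\phi+\Bop^v\phi-\varpi\bigl(|\sigma^\top(x,v)p|\bigr)-\varpi\bigl((\Cop^v\phi)^-\bigr).
\]
Since $X+MI\ge0$, (A5) gives $\Aop^v\phi\ge\nu\tr(X+MI)-C(M+N)$. The claim follows from \eqref{eq:nonlocal} and \eqref{eq:subadd}.
\end{proof}

A zero of $w$ need not propagate. The next lemma shows that it still forces $w$ to be small on a fixed fraction of a parabolic cylinder.

\begin{lemma}[Measure estimate]\label{lem:measure}
There is $C_*\ge1$ with the following property. If $w(t_0,x_0)=0$, and if $r\in(0,1]$ and $N>0$ satisfy
\begin{equation}\label{eq:adm}
r\varpi(N)\le N,
\end{equation}
then
\[
\bigl|\{(t,x):\ t_0-r^2\le t\le t_0,\ |x-x_0|\le C_*r,\ w(t,x)\le C_*Nr\}\bigr|\ge\frac{r^{n+2}}{C_*}.
\]
\end{lemma}

\begin{proof}
We divide the proof into three steps.

\emph{Step 1. Scaling and regularization.} Put $\tilde w(t,x)=w(t_0+r^2t,x_0+rx)/(Nr)$. Suppose that $\tilde w$ and a test function $\varphi$ satisfy the hypotheses of Lemma~\ref{lem:diff} with constants $(2,1)$ in place of $(M,N)$. Applying that lemma to $w$ with constants $(2N/r,N)$ and using \eqref{eq:adm}, we find
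\begin{equation}\label{eq:scaled}
\partial_t\varphi\ge\nu\tr(D^2\varphi+2I)-K,
\end{equation}
where $K$ depends only on the data. Let
\[
V(t,x)=\min_{(t',x')}\bigl\{\tilde w(t',x')+\varepsilon^{-1}(|t-t'|^2+|x-x'|^2)\bigr\},
\]
with $\varepsilon$ so small that $\tilde w\le V+1$. The function $V$ is bounded, Lipschitz, semiconcave and nonnegative, and $V(0,0)=0$. The increments of $V$ from a point are bounded above by the increments of $\tilde w$ from a corresponding minimizer. Hence \eqref{eq:scaled} also holds for test functions of $V$, under the same hypotheses.

\emph{Step 2. The contact set.} Put $\Gamma(\zeta)=(1+|\zeta|^2)^{1/2}$. For $(t,y)\in\mathcal Q:=[-1,0]\times\{|y|\le1\}$, define the Lipschitz function
\[
g(t,y)=\min_x\{V(t,x)+\Gamma(x-y)\}.
\]
Let $\mathcal K$ be the compact set of points $(t,x)$ such that $x$ is a minimizer for some $(t,y)\in\mathcal Q$. At such a point, with $p=D\Gamma(y-x)$,
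\begin{equation}\label{eq:contact}
V(t,x+\zeta)-V(t,x)\ge\max\bigl\{\ip p\zeta-\tfrac12|\zeta|^2,\,-|\zeta|\bigr\},\qquad\zeta\in\R^n,
\end{equation}
because $|D\Gamma|\le1$ and $D^2\Gamma\le I$. Semiconcavity supplies a quadratic bound from above. It follows that $V(t,\cdot)$ is differentiable at $x$ with gradient $p$, and that this gradient is Lipschitz on each time slice of $\mathcal K$. Thus
\[
y=\mathcal Y(t,x):=x+(D\Gamma)^{-1}(DV(t,x))
\]
is determined by $(t,x)$. The map $\mathcal Y$ is continuous on $\mathcal K$ and Lipschitz on each time slice.

By Alexandrov's theorem, $V$ is twice differentiable outside a Borel null set $\mathcal N$. The image of $\mathcal K\cap\mathcal N$ under $(t,x)\mapsto(t,\mathcal Y(t,x))$ is analytic, hence Lebesgue measurable. Almost all its time slices are Lipschitz images of null sets, so it is null. Consequently, for almost every $(t,y)\in\mathcal Q$, the function $g$ is differentiable at $(t,y)$ and $V$ is twice differentiable at a corresponding contact point $(t,x)$.

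At such points $\partial_tg(t,y)=\partial_tV(t,x)$, since $g(\cdot,y)-V(\cdot,x)$ is maximal at $t$. Also $D^2V(t,x)\ge-I$ by \eqref{eq:contact}. Apply \eqref{eq:scaled} to the second-order Taylor polynomial of $V$ minus $\eta$ times the squared distance to $(t,x)$, and let $\eta\downarrow0$. This yields
\begin{equation}\label{eq:gt}
\partial_tg(t,y)+K\ge\nu\tr\bigl(D^2V(t,x)+2I\bigr)\ge0\qquad\text{for a.e. }(t,y)\in\mathcal Q.
\end{equation}

\emph{Step 3. The area formula.} We have $g\ge1$ and $g(0,y)\le\Gamma(y)\le2$. By \eqref{eq:gt}, $g\le K+2$ on $\mathcal Q$. Hence, on $\mathcal K$,
\begin{equation}\label{eq:Kbound}
\tilde w\le K+2,\qquad|x-\mathcal Y(t,x)|\le K+2,\qquad|x|\le K+3.
\end{equation}
Furthermore, $\int_{-1}^0(\partial_tg+K)\,\dd t\le K+1$. Since the integrand is nonnegative, it is at most $2(K+1)$ on at least half of $\mathcal Q$. At the corresponding contact points, \eqref{eq:gt} gives $-I\le D^2V\le CI$. By \eqref{eq:Kbound}, the derivative
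\[
D_x\mathcal Y=I+D^2\Gamma(\mathcal Y-x)^{-1}D^2V
\]
is then bounded by a constant depending only on $K,\nu,n$. The area formula on each time slice and Fubini's theorem give $|\mathcal Q|/2\le C|\mathcal K|$. Together with \eqref{eq:Kbound}, this proves the lemma after scaling back.
\end{proof}

We now compare a solution with its own time translates.

\begin{proposition}[Rigidity]\label{prop:rigid}
Suppose that \eqref{eq:cond} holds or that $n=1$. Let $u^*$ be a bounded, uniformly continuous solution on $\R\times\R^n$ such that, for every $s\in\R$,
\[
m(s)=\max_x\bigl(u^*(t+s,x)-u^*(t,x)\bigr)^+
\]
is independent of $t$. Then $u^*$ is independent of time.
\end{proposition}

\begin{proof}
The function $m$ is continuous, bounded and nonnegative, and $m(0)=0$. It suffices to prove that $m$ is convex. Indeed, it then vanishes identically, so $u^*(t+s,x)\le u^*(t,x)$ for all $s,t\in\R$.

Suppose that $m$ exceeds its chord somewhere in an interval $[s_1,s_2]$. For small $a>0$, the function
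\[
s'\longmapsto m(s')-\text{chord}(s')-a(s'-s_1)(s_2-s')
\]
has its maximum at an interior point $s$. Hence there is $\tau_0>0$ such that
\begin{equation}\label{eq:concave}
m(s+\tau)+m(s-\tau)\le2m(s)-2a\tau^2,\qquad0\le\tau\le\tau_0.
\end{equation}
In particular, $m(s)>0$. Define $w$ by \eqref{eq:w}, with $u_1=u^*(\cdot+s,\cdot)$ and $u_2=u^*$. By hypothesis, $w(t,\cdot)$ has a zero for every $t$.

Let $\delta<m(s)$ and $0\le\tau\le\tau_0$. Suppose that $w(t,x)\le\delta$ and $w(t+\tau,x)\le\delta$. Omitting $x$ from the notation and regrouping, we obtain
\begin{align*}
2m(s)-2\delta&\le[u^*(t+s)-u^*(t)]+[u^*(t+\tau+s)-u^*(t+\tau)]\\
&=[u^*(t+\tau+s)-u^*(t)]+[u^*(t+s)-u^*(t+\tau)]\\
&\le m(s+\tau)+m(s-\tau).
\end{align*}
By \eqref{eq:concave}, $a\tau^2\le\delta$. Therefore
\begin{equation}\label{eq:thin}
\bigl|\{t\in[0,\tau_0]:w(t,x)\le\delta\}\bigr|\le\sqrt{\delta/a}\qquad\text{for every }x\in\R^n.
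\end{equation}
In the rest of the proof, constants may depend on $a$ and $\tau_0$.

Assume \eqref{eq:cond}. Apply Lemma~\ref{lem:measure} at a zero of $w(\tau_0,\cdot)$, and integrate \eqref{eq:thin} with $\delta=C_*Nr$ over the ball of radius $C_*r$ about that zero. For all sufficiently small $r,N$ satisfying \eqref{eq:adm}, we get $r^{n+2}\le Cr^n\sqrt{Nr}$, that is,
\begin{equation}\label{eq:cubic}
r^3\le CN.
\end{equation}
For any $\varepsilon>0$, there are arbitrarily small $N$ with $\varpi(N)\le\varepsilon N^{2/3}$. Then $r=N^{1/3}/\varepsilon$ satisfies \eqref{eq:adm}, and \eqref{eq:cubic} gives $\varepsilon^{-3}\le C$. This is impossible for small $\varepsilon$.

Assume instead that $n=1$. For small $N$, put $\vartheta=\varpi(N)+\sqrt N$ and $r=N/\vartheta\le\sqrt N$. Then \eqref{eq:adm} holds and $Nr=\vartheta r^2$. Apply Lemma~\ref{lem:measure} at a zero of $w(jr^2,\cdot)$ for each integer $1\le j\le\tau_0/r^2$. The resulting sets lie in nonoverlapping time intervals, and $2C_*r<1$ for small $N$. Using \eqref{eq:thin} and periodicity, we find
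\[
\frac{\tau_0}{2r^2}\cdot\frac{r^3}{C_*}\le\bigl|\{(t,x)\in[0,\tau_0]\times\T:w\le C_*Nr\}\bigr|\le Cr\sqrt\vartheta.
\]
This is impossible, since $\vartheta\to0$ as $N\downarrow0$. In both cases $m$ is convex.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Suppose that Assumption~\ref{ass} holds, and that either \eqref{eq:cond} holds or $n=1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $u$ is bounded, then $u(t,\cdot)$ converges uniformly, as $t\to\infty$, to a stationary solution of \eqref{eq:hjb}.
\item If $f$ is independent of $y$, then $u(t,\cdot)-\bar ct$ converges uniformly to a Lipschitz solution $u_\infty$ of
\[
\sup_{v\in U}\bigl\{\Aop^vu_\infty+\Bop^vu_\infty+f(x,\sigma^\top Du_\infty,\Cop^vu_\infty,v)\bigr\}=\bar c.
\]
\end{enumerate}
In particular, both conclusions hold in every dimension if $\varpi(r)=C(r^\alpha+r)$ with $2/3<\alpha\le1$.
\end{theorem}

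\begin{proof}
(i) By Proposition~\ref{prop:unif} and the Arzel\`a--Ascoli theorem, there are $t_j\to\infty$ such that $u(\cdot+t_j,\cdot)$ converges locally uniformly on $\R\times\R^n$ to a bounded, uniformly continuous function $u^*$. It is a solution by Lemma~\ref{lem:WZ}.

For each $s\in\R$, \eqref{eq:contr} shows that $\max_x(u(t+s,x)-u(t,x))^+$ has a limit as $t\to\infty$. Thus $u^*$ satisfies the hypothesis of Proposition~\ref{prop:rigid}, and $u^*=u_\infty(x)$. Again by \eqref{eq:contr}, $\|u(t,\cdot)-u_\infty\|_\infty$ is nonincreasing. It tends to zero along $t_j$, and hence as $t\to\infty$.

(ii) By Proposition~\ref{prop:unif}, part (i) applies to $u-\bar ct$, which is the value function for the running cost $f-\bar c$.
\end{proof}

\section{Time-periodic solutions}\label{sec:counter}

In this section there are no controls and no jumps, $b=0$ and $\sigma=\sqrt2I$. With $\Lop=\partial_t-\Delta$ and $H(x,p)=f(x,\sqrt2p)$, equation \eqref{eq:hjb} becomes
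\begin{equation}\label{eq:vhj}
\Lop u=H(x,Du).
\end{equation}
We first construct two time-periodic functions, and then choose $H$ so that they are a subsolution and a supersolution.

We begin with closed snowflake curves. Embeddings of this kind are classical, see Assouad \cite{Assouad}. We include a proof for the exponents and dimensions that we need. The distance on $\T$ is denoted by $|t-s|$.

\begin{lemma}[Snowflake curves]\label{lem:snow}
For $n_0=3$ and $\kappa=2$, and also for $n_0=2$ and a sequence of exponents $\kappa\in(1,2)$ tending to $2$, there is a map $\xi:\T\to\R^{n_0}$ such that $|\xi|\le1/100$ and
\begin{equation}\label{eq:snow}
c|t-s|\le|\xi(t)-\xi(s)|^\kappa\le C|t-s|,\qquad t,s\in\T.
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be a large multiple of $16$. Choose a self-avoiding lattice path in $\Z^{n_0-1}$ with $J$ steps that starts at $0$ and stays within distance $q/16$ of $0$. For $n_0=2$, take $J=q/16$. For $n_0=3$, take $J=2q-2$, which is possible for large $q$ by running through the rows of a square.

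Define a lattice path from $0$ to $qe_1$ in $\Z^{n_0}$ as follows. It makes $q$ steps in the direction $e_1$. On arriving in each hyperplane $x_1=i$ with $q/4\le i<3q/4$, it first traverses the chosen transversal path, alternately forwards and backwards. This path is self-avoiding and has $P=q+Jq/2$ edges. Put $\kappa=\log P/\log q$. For $n_0=3$ we have $P=q^2$, and for $n_0=2$ we have $P=q+q^2/32$. Thus $\kappa$ takes the required values.

For a segment $I$, let $D(I)$ be the convex hull of $I$ and the orthogonal disc of radius $|I|/4$ centered at its midpoint. These double cones, taken over two distinct unit lattice edges, meet at most in a common endpoint. They are at distance at least $1/2$ if the edges have no common endpoint. The cone of every edge of our path lies in $D([0,qe_1])$. This is clear for edges on the axis, and for the others it follows from $q/16+1/4\le\frac12(q/4-1/4)$.

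Start with the boundary of a unit lattice square, and repeatedly replace each edge by a scaled lattice copy of the path. By induction, the $j$th polygon is a simple closed path in $q^{-j}\Z^{n_0}$ with $4P^j$ edges. Parametrized by $\T$ at constant speed from a fixed corner, the polygons converge uniformly to a map $\xi$. This map sends the parameter interval of each edge $I$ into $D(I)$.

If $|t-s|\le P^{-j}/4$, then $t,s$ belong to equal or adjacent edges of the $j$th polygon, and $|\xi(t)-\xi(s)|\le2q^{-j}$. If $|t-s|>P^{-j}/2$, they belong to edges without a common endpoint, and $|\xi(t)-\xi(s)|\ge q^{-j}/2$. Since $P=q^\kappa$, this proves \eqref{eq:snow}. A dilation gives $|\xi|\le1/100$.
\end{proof}

Fix $n_0,\kappa,\xi$ as in Lemma~\ref{lem:snow}, and put
\begin{equation}\label{eq:alpha}
\alpha=\frac{2\kappa-2}{2\kappa-1},\qquad r_j=\frac{2^{-j}}{20}\quad(j\ge0),\qquad\rho(t,x)=|x-\xi(t)|.
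\end{equation}
Thus $\alpha=2/3$ when $\kappa=2$, and $\alpha\uparrow2/3$ as $\kappa\uparrow2$. We work on the cube $Q=[-\frac12,\frac12]^{n_0}$ and extend functions supported in its interior periodically.

We say that a sequence of smooth periodic functions $F_j(t,x)$ has \emph{order} $\beta$ if
\begin{equation}\label{eq:order}
|\partial_t^lD^iF_j|\le Cr_j^{\beta-i-l\kappa},\qquad0\le l\le1,\quad0\le i\le3.
\end{equation}
Orders add under multiplication. Suppose that $F_j$ has order $2\kappa$. Then $F=\sum_jF_j$ is of class $C^{1,2}$. Since $\kappa\ge2\kappa-2$, we have $|\Lop F_j|+r_j|D\Lop F_j|\le Cr_j^{2\kappa-2}$. The $\alpha$-H\"older seminorm of $\Lop F_j$ in $x$ is therefore at most $Cr_j^{2\kappa-2-\alpha}$, which is summable. Hence $\Lop F$ is $\alpha$-H\"older in $x$, uniformly in $t$.

The first ingredient is a flat well whose bottom travels along the curve.

\begin{lemma}[Moving well]\label{lem:well}
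There are $W\in C^{1,2}(\T\times\T^{n_0})$ and $C_0>0$ such that $\Lop W$ is $\alpha$-H\"older in $x$ uniformly in $t$, $W(t,\xi(t))=0$, and, on $\T\times Q$,
\begin{equation}\label{eq:well}
W\ge c\rho^{2\kappa},\qquad\Lop W+C_0|DW|^\alpha\ge c\rho^{2\kappa-2}.
\end{equation}
\end{lemma}

\begin{proof}
Mollifying $\xi$ on the time scale $cr_j^\kappa$ gives smooth curves $\xi_j$ with $|\xi_j-\xi|\le r_j/4$ and $|\xi_j'|\le Cr_j^{1-\kappa}$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$, with $\chi'<0$ on $(1,4)$. The sequence
\[
\theta_j(t,x)=\chi\bigl(|x-\xi_j(t)|/r_j\bigr)
\]
has order $0$, and
\begin{equation}\label{eq:theta}
\theta_j=1\ \text{ if }\rho\le3r_j/4,\qquad\theta_j=0\ \text{ if }\rho\ge5r_j.
\end{equation}
Let $g$ be a smooth, even, $1$-periodic function that vanishes on $[-\frac1{50},\frac1{50}]$, with $g'>0$ on $(\frac1{50},\frac12)$ and $g''(\frac12)<0$. Define
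\[
W(t,x)=\sum_{j\ge0}r_j^{2\kappa}\bigl(1-\theta_j(t,x)\bigr)+\sum_{i=1}^{n_0}g(x_i).
\]
The terms of the series have order $2\kappa$, which gives the asserted regularity. By \eqref{eq:theta}, $W(t,\xi(t))=0$. The first index $j$ with $5r_j\le\rho$ gives $W\ge c\rho^{2\kappa}$.

For $x\in Q$, we have $\ip{x-\xi(t)}{e_i}\,g'(x_i)\ge0$, with equality only if $g'(x_i)=0$. Since $|\xi_j-\xi|\le r_j/4$, we also have
\begin{equation}\label{eq:radial}
-\ip{x-\xi(t)}{D\theta_j}\ge\tfrac34\bigl|\chi'\bigl(|x-\xi_j(t)|/r_j\bigr)\bigr|.
\end{equation}
Thus every term of $\ip{x-\xi(t)}{DW}$ is nonnegative.

Suppose that $0<\rho\le3r_0$, and choose $j$ with $\frac32r_j<\rho\le3r_j$. The argument of $\chi'$ in \eqref{eq:radial} then lies in $[\frac54,\frac{13}4]$. Hence $|DW|\ge c\rho^{2\kappa-1}$, that is, $|DW|^\alpha\ge c\rho^{2\kappa-2}$. Only indices with $\rho/5\le r_j\le4\rho/3$ contribute to the derivatives of $W$, and the terms $g(x_i)$ vanish when $\rho\le1/100$. So $|\Lop W|\le C\rho^{2\kappa-2}$, and the second inequality in \eqref{eq:well} holds in this region for large $C_0$. At $\rho=0$ both of its sides vanish.

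It remains to consider the compact set $\{\rho\ge3r_0\}$. At a point of this set where $DW=0$, all the values of $\chi'$ in \eqref{eq:radial} vanish, and so do all $g'(x_i)$. Since $\chi''=0$ wherever $\chi'=0$, we have $\Lop\theta_j=0$ for all $j$. Each coordinate satisfies $|x_i|\le\frac1{50}$ or $|x_i|=\frac12$, and the second case occurs at least once because $\rho\ge3r_0$. Hence $\Lop W=-\sum_ig''(x_i)>0$ at this point. By compactness, $\Lop W+C_0|DW|^\alpha$ has a positive lower bound on $\{\rho\ge3r_0\}$ for large $C_0$.
\end{proof}

We now use two copies of the curve and two times. For $t,s\in\T$ and $x=(x',x'')\in Q\times Q$, put
\[
\bar\rho=\max\{\rho(t,x'),\rho(s,x'')\}.
\]
The second ingredient writes $\cos2\pi(t-s)$ as a function of $(t,x)$ plus a function of $(s,x)$, up to an error as flat as the wells.

\begin{lemma}[Separation of the two times]\label{lem:split}
There are $A,B\in C^{1,2}(\T\times\T^{2n_0})$, each the sum of a sequence of order $2\kappa$, such that
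\[
R(t,s,x)=A(t,x)+B(s,x)-\cos2\pi(t-s)
\]
satisfies
\begin{equation}\label{eq:R}
|R|\le C\bar\rho^{2\kappa},\qquad|DR|\le C\bar\rho^{2\kappa-1},\qquad|\partial_tR|+|\partial_sR|+|\Delta R|\le C\bar\rho^{2\kappa-2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathbf e(t)=(\cos2\pi t,\sin2\pi t)$. Let $\tau:\R^{n_0}\to\T$ be a Borel map such that $\xi(\tau(y))$ is a point of the curve nearest to $y$. Then $|\xi(\tau(y))-\xi(t)|\le2|y-\xi(t)|$, and \eqref{eq:snow} gives
\begin{equation}\label{eq:clock}
|\mathbf e(\tau(y))-\mathbf e(t)|\le C|y-\xi(t)|^\kappa.
\end{equation}
Let $\Psi_j$ be the convolution of $\mathbf e\circ\tau$ with a standard mollifier of radius $r_j$. Set $\Psi_{-1}=0$ and
\[
G_j(t,y)=\mathbf e(t)-\Psi_j(y),\qquad j\ge-1.
\]
By \eqref{eq:clock}, both $G_j$ and $G_{j-1}$ satisfy \eqref{eq:order} with $\beta=\kappa$ on the set $\{\rho\le5r_j\}$.

Let $\eta_j(y)$ be cutoff functions of order $0$ that equal $1$ within distance $r_j$ of the curve and vanish beyond distance $3r_j$. Since $\Psi_j-\Psi_{j-1}=G_{j-1}(t,\cdot)-G_j(t,\cdot)$ for every $t$, the sequence $\psi_j=\eta_j(\Psi_j-\Psi_{j-1})$ has order $\kappa$. With $\theta_j$ as in the preceding proof, define
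\begin{align*}
A_j(t,x)&=\theta_j(t,x')\,\ip{G_j(t,x')}{\psi_j(x'')},\\
B_j(s,x)&=\theta_j(s,x'')\,\ip{\psi_j(x')}{G_{j-1}(s,x'')}.
\end{align*}
By \eqref{eq:theta}, both sequences have order $2\kappa$. Put $A=\sum_{j\ge0}A_j$ and $B=\sum_{j\ge0}B_j$.

The bounds \eqref{eq:R} are immediate where $\bar\rho\ge3r_0/4$. On the open set $\{\bar\rho<3r_J/4\}$, all cutoff functions with $j\le J$ equal $1$. There, for $0\le j\le J$,
\[
A_j(t,x)+B_j(s,x)=\ip{G_{j-1}(t,x')}{G_{j-1}(s,x'')}-\ip{G_j(t,x')}{G_j(s,x'')}.
\]
The sum telescopes. Since $\ip{\mathbf e(t)}{\mathbf e(s)}=\cos2\pi(t-s)$, we obtain on this set
\[
R=-\ip{G_J(t,x')}{G_J(s,x'')}+\sum_{j>J}\bigl(A_j(t,x)+B_j(s,x)\bigr).
\]
It follows that $|D^iR|\le Cr_J^{2\kappa-i}$ for $i\le2$, and that $|\partial_tR|+|\partial_sR|\le Cr_J^\kappa\le Cr_J^{2\kappa-2}$. To obtain \eqref{eq:R}, take the largest admissible $J$ if $\bar\rho>0$, and let $J\to\infty$ if $\bar\rho=0$.
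\end{proof}

\begin{theorem}[Failure of convergence]\label{thm:counter}
Let $\varpi$ be a modulus with $\liminf_{r\downarrow0}r^{-\alpha_0}\varpi(r)>0$, where either
\[
n\ge6\ \text{ and }\ \alpha_0=\tfrac23,\qquad\text{or}\qquad n\ge4\ \text{ and }\ 0<\alpha_0<\tfrac23.
\]
Take $b=0$, $\sigma=\sqrt2I$, $\gamma=0$ and $h=0$. Then there is a bounded running cost $f(x,z)$, satisfying Assumption~\ref{ass} with $\varpi_0=\varpi$, for which the value function is bounded and does not converge as $t\to\infty$. Moreover, \eqref{eq:hjb} has a nonstationary solution that is $1$-periodic in time.
\end{theorem}

\begin{proof}
In the first case take $n_0=3$ and $\kappa=2$. In the second take $n_0=2$ and $\kappa$ so close to $2$ that $\alpha\ge\alpha_0$. Adding variables on which nothing depends, we may assume that $n=2n_0$. We divide the proof into three steps.

\emph{Step 1. The barriers.} For small $\varepsilon>0$, define
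\begin{align*}
\underline u(t,x)&=u_0(x)-W(t,x')-\varepsilon A(t,x),\\
\overline u(s,x)&=u_0(x)+W(s,x'')+\varepsilon B(s,x)-\varepsilon,
\end{align*}
where $u_0(x)=W(0,x')+\varepsilon A(0,x)$. Then $\underline u(0,\cdot)=0$. By the discussion following \eqref{eq:order}, which also applies to the series frozen at time $0$, the function $\Lop\underline u$ is $\alpha$-H\"older in $x$ uniformly in $t$. Put
\begin{align*}
F(t,s,x)&=\overline u(s,x)-\underline u(t,x)\\
&=W(t,x')+W(s,x'')+\varepsilon R(t,s,x)+\varepsilon\bigl(\cos2\pi(t-s)-1\bigr).
\end{align*}
By \eqref{eq:well} and \eqref{eq:R}, $F(t,t,x)\ge(c-C\varepsilon)\bar\rho^{2\kappa}$. At $x^*=(\xi(0),\xi(\frac12))$ and $(t,s)=(0,\frac12)$, we have $\bar\rho=0$. Hence, for small $\varepsilon$,
\begin{equation}\label{eq:barriers}
\underline u(t,x)\le\overline u(t,x)\ \text{ for all }(t,x),\qquad\overline u(\tfrac12,x^*)=\underline u(0,x^*)-2\varepsilon.
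\end{equation}

Each of $|DW(t,x')|$ and $|DW(s,x'')|$ is at most $|DF|+\varepsilon|DR|$. Moreover, $|DR|^\alpha\le C\bar\rho^{2\kappa-2}$ by \eqref{eq:R} and \eqref{eq:alpha}. Since $\partial_t+\partial_s$ annihilates $\cos2\pi(t-s)$, it follows from \eqref{eq:well} and \eqref{eq:R} that
\begin{align*}
\Lop\overline u(s,x)-\Lop\underline u(t,x)
&=\Lop W(t,x')+\Lop W(s,x'')+\varepsilon(\partial_t+\partial_s-\Delta)R\\
&\ge(c-C\varepsilon-C\varepsilon^\alpha)\bar\rho^{2\kappa-2}-2C_0|DF|^\alpha.
\end{align*}
Fix $\varepsilon$ so small that \eqref{eq:barriers} holds and the bracket is nonnegative. Then, for \emph{all} pairs of times $t,s$ and all $x$,
\begin{equation}\label{eq:twotime}
\Lop\underline u(t,x)-2C_0\bigl|D\overline u(s,x)-D\underline u(t,x)\bigr|^\alpha\le\Lop\overline u(s,x).
\end{equation}

\emph{Step 2. The Hamiltonian.} Following McShane's extension formula \cite{McShane}, set
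\[
H(x,p)=\max\Bigl\{-\|\Lop\overline u\|_\infty,\ \max_{t\in\T}\bigl[\Lop\underline u(t,x)-2C_0|p-D\underline u(t,x)|^\alpha\bigr]\Bigr\}.
\]
This function is independent of time, bounded and periodic in $x$. It is $\alpha$-H\"older in $(x,p)$, because $\Lop\underline u$ is $\alpha$-H\"older and $D\underline u$ is Lipschitz in $x$, both uniformly in $t$. By definition, $\Lop\underline u\le H(x,D\underline u)$. By \eqref{eq:twotime}, $\Lop\overline u\ge H(x,D\overline u)$.

Let $u$ solve \eqref{eq:vhj} with $u(0,\cdot)=0$. Lemma~\ref{lem:WZ} gives $\underline u\le u\le\overline u$. Hence $u$ is bounded, and by \eqref{eq:barriers} and periodicity in time,
\begin{equation}\label{eq:osc}
u(j+\tfrac12,x^*)\le u(j,x^*)-2\varepsilon,\qquad j=0,1,2,\dots
\end{equation}
So $u$ does not converge. Since $u(1,\cdot)\ge\underline u(1,\cdot)=0=u(0,\cdot)$, comparison also shows that $u(\cdot+j,\cdot)$ is nondecreasing in $j$. By Proposition~\ref{prop:unif} and Lemma~\ref{lem:WZ}, it converges locally uniformly to a solution that is $1$-periodic in time. This solution is nonstationary by \eqref{eq:osc}.

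\emph{Step 3. The modulus.} For $\delta\in(0,1]$, put $f(x,z)=\delta H(x,z/(\sqrt2\delta))$. The corresponding value function is $\delta u$. Since $H$ is bounded and $\alpha$-H\"older,
\[
|f(x,z)-f(\tilde x,\tilde z)|\le C\delta^{1-\alpha}\bigl(1\wedge|x-\tilde x|^\alpha+1\wedge|z-\tilde z|^\alpha\bigr).
\]
As $\alpha\ge\alpha_0$, the hypothesis on $\varpi$ gives $\varpi(r)\ge c(1\wedge r^\alpha)$ for all $r\ge0$. Thus (A4) holds with $\varpi_0=\varpi$ when $\delta$ is small.
\end{proof}

The value function in Theorem~\ref{thm:counter} is bounded, so its ergodic constant is $\bar c=0$. Combining Theorems~\ref{thm:conv} and~\ref{thm:counter}, we obtain the following characterization.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Say that a modulus $\varpi$ \emph{forces convergence} in dimension $n$ if $u(t,\cdot)-\bar ct$ converges uniformly for all data that satisfy Assumption~\ref{ass} with this $\varpi$ and with $f$ independent of $y$.
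\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\ge6$, then $\varpi$ forces convergence if and only if \eqref{eq:cond} holds.
\item If $n\ge4$, then $\varpi(r)=r^\alpha$ forces convergence for $2/3<\alpha\le1$ and does not for $0<\alpha<2/3$.
\item If $n=1$, then every modulus forces convergence.
\end{enumerate}
\end{corollary}

\begin{remark}
For $2\le n\le5$, condition \eqref{eq:cond} is sufficient, but we have not shown it to be necessary. Our counterexamples use only the dependence of $f$ on $z$. They leave open whether a weaker condition in $k$ suffices when the moduli in $z$ and $k$ are allowed to differ.
\end{remark}

\end{document}
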